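# A short proof of first order error bounds for Euler approximation of convex linear-quadratic control problems with nondegenerate bang-bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of the first order error bounds of Alt, Baier, Gerdts and Lempio for the Euler discretization of convex linear-quadratic control problems with Lipschitz data, box constraints and control appearing linearly. Suppose that the components of the switching function have finitely many zeros, all interior, and grow at least linearly near them. Then the $L^1$-error of the control, the uniform errors of state and adjoint, and the measure of the set where the controls differ are $O(h)$, where $h$ is the mesh size. If the components have nonzero derivatives at their zeros, then sufficiently fine meshes reproduce these zeros one-to-one with error $O(h)$. The proof estimates the adjoint first and needs no quadratic growth inequality.

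## 1. Introduction

The subject of this paper is the control problem

$$
\text{(OQ)}\qquad
\begin{aligned}
&\min\ f(x,u)\\
&\text{s.t.}\quad \dot x(t)=A(t)x(t)+B(t)u(t),\quad u(t)\in U\quad\text{for a.a. }t\in[0,T],\qquad x(0)=a,
\end{aligned}
$$

with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^m$ and cost

$$
f(x,u)=\tfrac12x(T)^{\mathsf T}Qx(T)+q^{\mathsf T}x(T)+\int_0^T\Big(\tfrac12x^{\mathsf T}Wx+w^{\mathsf T}x+r^{\mathsf T}u\Big)\,dt .
$$

The data $A,B,W,w,r$ are Lipschitz functions of $t$, and the matrices $Q$ and $W(t)$ are symmetric and positive semidefinite. The control set is a box $U=\{u\mid b_l\le u\le b_u\}$ with $b_l<b_u$.

Alt, Baier, Gerdts and Lempio [1, Theorems 5.3 and 5.5] proved that the Euler discretization of (OQ) approximates control, state, adjoint and switching times with order one. They assume that the switching function has finitely many zeros, all simple and interior, and that $\dot B$ is Lipschitz. Our purpose is to prove this theorem by a shorter argument, which does not need the condition on $\dot B$.

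The proof in [1] starts from an inequality that goes back to Felgenhauer [7],

$$
\int_0^T\sigma^{\mathsf T}(u-u^*)\,dt\ \ge\ \gamma\,\|u-u^*\|_1^2\qquad(\gamma>0), \tag{1.1}
$$

where $u^*$ is the optimal control, $\sigma$ its switching function, and $u$ any admissible control. It derives the order $1/2$, then structural stability, then a discrete analogue of (1.1), and finally the order one. Later work treats weaker hypotheses, other schemes and nonlinear problems [3, 4, 8, 9, 11], so first order convergence under a linear growth condition on $\sigma$ is not new.

The shortest route known to us uses metric subregularity of the optimality system [9, 10]; a compact version is in [6]. One bounds the discrete solutions and inserts them into the continuous optimality system. The control error is then estimated by (1.1) and an integration by parts, and the state and adjoint errors follow by Gronwall's inequality. A further comparison of signs shows where the controls coincide.

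For (OQ), the integration by parts and the comparison of signs suffice, and (1.1) can be dropped. The integration by parts produces a nonnegative quadratic term, of which the arguments above use only the sign. We keep this term, because it bounds the square of the adjoint error. We also need no a priori bounds for discrete solutions and no auxiliary controls or trajectories. Unlike the subregularity theory, the argument depends on convexity.

The closest precedent is the work of Deckelnick and Hinze [5, Lemma 2.1 and Theorem 2.2] on elliptic problems. The idea of bounding the control error by the adjoint error, and closing the estimate with the quadratic part of the cost, is theirs. Their cost controls the full $L^2$-norm of the state error, whereas $Q$ and $W$ may be singular. The idea applies here because the state error enters the adjoint equation only after multiplication by $Q$ or $W$. For $Q=0$ and $W=0$ we recover the argument for linear problems in [2]. The summation by parts below is the one used in [1, Section 5].

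Section 2 introduces the discretization and its error equations. Section 3 proves the error estimates, and Section 4 deduces structural stability from them. An example in Section 5 shows that the order is sharp.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $\operatorname{meas}$ for Lebesgue measure. The letter $c$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on the mesh, the time, or the choice of a discrete minimizer.

Fix a minimizer $(x^*,u^*)$ of (OQ). Its adjoint $\lambda$ and switching function $\sigma$ are defined by

$$
-\dot\lambda=A^{\mathsf T}\lambda+Wx^*+w,\qquad \lambda(T)=Qx^*(T)+q,\qquad \sigma=r+B^{\mathsf T}\lambda . \tag{1.2}
$$

Since $U$ is a box, the minimum principle holds componentwise: for a.a. $t$ and $i=1,\dots,m$,

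$$
\sigma_i(t)\,\big(b-u_i^*(t)\big)\ge0\qquad\forall\, b\in[b_{l,i},b_{u,i}]. \tag{1.3}
$$

As $u^*$ is bounded, $x^*$ is Lipschitz. By (1.2), so are $\lambda$, $\dot\lambda$ and $\sigma$.

## 2. Euler approximation

For $N\ge1$ put $h=T/N$, $t_j=jh$ and $I_j=[t_j,t_{j+1})$. We abbreviate $A_j=A(t_j)$, and likewise for the other data, and set $M_j=\mathrm{Id}+hA_j$. The discrete problem is

$$
\text{(OQ)}_N\qquad
\begin{aligned}
&\min\ f_N=\tfrac12x_N^{\mathsf T}Qx_N+q^{\mathsf T}x_N+h\sum_{j=0}^{N-1}\Big(\tfrac12x_j^{\mathsf T}W_jx_j+w_j^{\mathsf T}x_j+r_j^{\mathsf T}u_j\Big)\\
&\text{s.t.}\quad x_{j+1}=M_jx_j+hB_ju_j,\quad u_j\in U\quad(0\le j<N),\qquad x_0=a .
\end{aligned}
$$

Minimizers exist by compactness. Choose any one, and define its multipliers and switching values by

$$
\lambda_j=M_j^{\mathsf T}\lambda_{j+1}+h(W_jx_j+w_j),\qquad \lambda_N=Qx_N+q,\qquad \sigma_h(t_j)=r_j+B_j^{\mathsf T}\lambda_{j+1} \tag{2.1}
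$$

for $0\le j<N$. Let $u_h^*$ be the step function equal to $u_j$ on $I_j$. Let $x_h^*$, $\lambda_h$ and $\sigma_h$ be the piecewise linear interpolants of the grid values, the last one on $[0,t_{N-1}]$.

After elimination of the states, the gradient of $f_N$ with respect to $u_j$ is $h\sigma_h(t_j)$. This gives the discrete minimum principle

$$
\sigma_{h,i}(t_j)\,\big(b-u_{h,i}^*(t)\big)\ge0\qquad\forall\, b\in[b_{l,i},b_{u,i}],\quad t\in I_j . \tag{2.2}
$$

We denote the errors by

$$
v=u_h^*-u^*,\qquad e_j=x_j-x^*(t_j),\qquad p_j=\lambda_j-\lambda(t_j).
$$

**Lemma 2.1.** *For $0\le j<N$ and $t\in I_j$,*

$$
e_{j+1}=M_je_j+B_j\int_{I_j}v\,dt+O(h^2),\qquad e_0=0, \tag{2.3}
$$

$$
p_j=M_j^{\mathsf T}p_{j+1}+hW_je_j+O(h^2),\qquad p_N=Qe_N, \tag{2.4}
$$

$$
\sigma_h(t_j)-\sigma(t)=B_j^{\mathsf T}p_{j+1}+O(h). \tag{2.5}
$$

*Consequently,*

$$
\max_j|e_j|\le c\,\big(h+\|v\|_1\big),\qquad
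\max_j|p_j|\le c\,\Big(h+|Qe_N|+h\sum_{j<N}|W_je_j|\Big). \tag{2.6}
$$

*Proof.* Integrate the state and adjoint equations over $I_j$. The data, $x^*$ and $\lambda$ are Lipschitz, and $u^*$ is bounded. Hence

$$
\begin{aligned}
x^*(t_{j+1})&=M_jx^*(t_j)+B_j\int_{I_j}u^*\,dt+O(h^2),\\
\lambda(t_j)&=M_j^{\mathsf T}\lambda(t_{j+1})+h\big(W_jx^*(t_j)+w_j\big)+O(h^2),
\end{aligned}
$$

and also $\sigma(t)=r_j+B_j^{\mathsf T}\lambda(t_{j+1})+O(h)$. Subtracting these from the discrete equations gives (2.3)–(2.5). A product of at most $N$ of the matrices $M_j$ has norm at most $\exp(T\max_t\|A(t)\|)$. Iterating (2.3) forward and (2.4) backward therefore gives (2.6). ∎

## 3. Error estimates for bang-bang solutions

Let $\Sigma_i$ be the set of zeros of $\sigma_i$ in $[0,T]$. We assume:

**(A1)** Each $\Sigma_i$ is a finite subset of $(0,T)$.

**(A2′)** There are $\bar\sigma,\bar\tau>0$ such that $|\sigma_i(t)|\ge\bar\sigma|t-s|$ for all $i$, all $s\in\Sigma_i$ and all $t\in[0,T]$ with $|t-s|\le\bar\tau$.

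These are the assumptions (A1) and (A2) of [1], without the requirement that $\sigma_i$ change sign at its zeros.

Put $d_i(t)=\operatorname{dist}(t,\Sigma_i)$, with $d_i\equiv T$ if $\Sigma_i$ is empty. Outside the open $\bar\tau$-neighbourhood of $\Sigma_i$, the continuous function $|\sigma_i|$ is bounded away from zero. Together with (A2′), this gives $\alpha>0$ such that

$$
|\sigma_i|\ge\alpha\,d_i\ \text{ on }[0,T],\qquad\text{and hence}\qquad \operatorname{meas}\{|\sigma_i|\le\varepsilon\}\le c\,\varepsilon\quad\forall\,\varepsilon>0. \tag{3.1}
$$

**Theorem 3.1.** *Assume (A1) and (A2′). For every $N\ge1$, every minimizer of $\mathrm{(OQ)}_N$ satisfies*

$$
\|u_h^*-u^*\|_1\le ch,\qquad \|x_h^*-x^*\|_\infty\le ch,\qquad \|\lambda_h-\lambda\|_\infty\le ch,
$$

$$
\operatorname{meas}\{u_h^*\ne u^*\}\le ch,\qquad \max_{[0,t_{N-1}]}|\sigma_h-\sigma|\le ch .
$$

*Proof.* Put $\delta=h+\max_j|p_j|$. By (1.3) and (2.2), for every $i$ and a.a. $t\in I_j$,

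$$
\sigma_{h,i}(t_j)\,v_i(t)\le0\le\sigma_i(t)\,v_i(t). \tag{3.2}
$$

*Step 1: the errors are $O(\delta)$.* If $v_i(t)\ne0$, then (3.2) shows that $0$ lies between $\sigma_i(t)$ and $\sigma_{h,i}(t_j)$. By (2.5),

$$
|\sigma_i(t)|\le|\sigma_{h,i}(t_j)-\sigma_i(t)|\le c\delta .
$$

Using (3.1), the boundedness of $U$, and (2.6) in turn, we obtain

$$
\operatorname{meas}\{v\ne0\}\le c\delta,\qquad \|v\|_1\le c\delta,\qquad \max_j|e_j|\le c\delta . \tag{3.3}
$$

*Step 2: $\delta=O(h)$.* Take the inner product of (2.3) with $p_{j+1}$ and of (2.4) with $e_j$, and subtract. The terms containing $M_j$ cancel, and both vectors are $O(\delta)$, so

$$
p_{j+1}^{\mathsf T}e_{j+1}-p_j^{\mathsf T}e_j+h\,e_j^{\mathsf T}W_je_j=\int_{I_j}\big(B_j^{\mathsf T}p_{j+1}\big)^{\mathsf T}v(t)\,dt+O(h^2\delta).
$$

By (2.5) and (3.2), the integrand is at most $ch|v(t)|$. Summing over $j$ and using $e_0=0$, $p_N=Qe_N$ and (3.3), we find

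$$
E:=e_N^{\mathsf T}Qe_N+h\sum_{j<N}e_j^{\mathsf T}W_je_j\ \le\ ch\|v\|_1+ch\delta\ \le\ ch\delta .
$$

A symmetric positive semidefinite matrix $S$ satisfies $|Sz|^2\le\|S\|\,z^{\mathsf T}Sz$, as one sees by diagonalizing it. The second estimate in (2.6), the Cauchy–Schwarz inequality and $h\le\delta$ therefore give

$$
\delta^2\le c\,\Big(h^2+|Qe_N|^2+h\sum_{j<N}|W_je_j|^2\Big)\le c\,(h^2+E)\le ch\delta .
$$

Thus $\delta\le ch$.

Now (3.3) and (2.5) yield both assertions on the control, and the other three at the grid points. These extend between the grid points because the Lipschitz functions $x^*$, $\lambda$ and $\sigma$ differ from their piecewise linear interpolants by $O(h)$. ∎

**Remark.** The estimate for optimal values in [1, Theorem 3.4] was not needed above. It follows from (2.3) by the standard device of averaging, without (A1) or (A2′). Indeed, feasible states of (OQ) are uniformly bounded and uniformly Lipschitz, so (2.3) holds uniformly for arbitrary feasible pairs of the two problems. If their controls have the same mean on each $I_j$, the integral in (2.3) vanishes and $e_j=O(h)$. Moreover $\int_{I_j}r^{\mathsf T}u\,dt=h\,r_j^{\mathsf T}u_j+O(h^2)$, so the two costs differ by $O(h)$. Since $U$ is convex, every admissible control of either problem has such a partner in the other. Hence the optimal values differ by $O(h)$.

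## 4. Structural stability

To count the zeros of $\sigma_h$ we strengthen (A2′):

**(A3′)** For each $i$ and each $s\in\Sigma_i$, the derivative $\dot\sigma_i(s)$ exists and is nonzero.

Assumption (A3) of [1] consists of this condition and the Lipschitz continuity of $\dot B$. Under (A1), condition (A3′) implies (A2′). Theorem 3.1 and the next theorem therefore contain Theorems 5.2, 5.3 and 5.5 of [1].

**Theorem 4.1.** *Assume (A1) and (A3′). There is $\kappa>0$ such that, for all sufficiently large $N$, every minimizer of $\mathrm{(OQ)}_N$ has the following property. For each $i$ and each $s\in\Sigma_i$, the function $\sigma_{h,i}$ has exactly one zero $s_h$ with*

$$
|s_h-s|\le\kappa h .
$$

*It changes sign at these zeros and has no others.*

*Proof.* By (3.1) and Theorem 3.1 we can fix $\kappa$ such that $\sigma_{h,i}(t)\sigma_i(t)>0$ whenever $t\in[0,t_{N-1}]$ and $d_i(t)\ge\kappa h$. For large $N$ this settles the case of empty $\Sigma_i$.

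Otherwise, consider the intervals $J_s=[s-\kappa h,s+\kappa h]$, $s\in\Sigma_i$. For large $N$ they are disjoint, lie in $(0,t_{N-1})$, and contain all zeros of $\sigma_{h,i}$. By (A3′), $\sigma_i$ has opposite signs at the two ends of $J_s$, and hence so does $\sigma_{h,i}$. It remains to show that $\sigma_{h,i}$ is strictly monotone on $J_s$.

By (1.2) and (2.1),

$$
\sigma_h(t_j)-\sigma(t_j)=B_j^{\mathsf T}y_j,\qquad y_j=p_{j+1}+\int_{I_j}\dot\lambda\,dt .
$$

Theorem 3.1 and (2.4) give $p_j=O(h)$ and $p_{j+1}-p_j=O(h^2)$. Since $\dot\lambda$ is Lipschitz, also $y_j=O(h)$ and $y_{j+1}-y_j=O(h^2)$. Since $B$ is Lipschitz, it follows that

$$
\frac{\sigma_{h,i}(t_{j+1})-\sigma_{h,i}(t_j)}{h}=\frac{\sigma_i(t_{j+1})-\sigma_i(t_j)}{h}+O(h),\qquad 0\le j\le N-2. \tag{4.1}
$$

If $I_j$ meets $J_s$, both of its endpoints lie within $(\kappa+1)h$ of $s$. In that range, $\sigma_i(t)=\dot\sigma_i(s)(t-s)+o(h)$ uniformly. So the slopes (4.1) on $J_s$ equal $\dot\sigma_i(s)+o(1)$, uniformly in $j$ and in the discrete minimizer. For large $N$ they all have the sign of $\dot\sigma_i(s)$. ∎

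## 5. An example

**Example 5.1.** Consider

$$
\min\ \tfrac12x(2)^2+\int_0^2(t-1)\,u(t)\,dt\qquad\text{s.t.}\quad \dot x=u,\quad x(0)=0,\quad -1\le u\le1 .
$$

By convexity, the continuous and discrete minimum principles are sufficient for optimality. The control $u^*=1$ on $[0,1)$, $u^*=-1$ on $(1,2]$ gives $\lambda\equiv0$ and $\sigma(t)=t-1$. It is therefore optimal, and (A1) and (A3′) hold.

Let $N=2k+1$ with $k\ge1$, so that $t_k=1-h/2$. Take $u_j=1$ for $j<k$, $u_k=\tfrac12$, and $u_j=-1$ for $j>k$. Then $x_N=h/2$, $\lambda_h\equiv h/2$ and $\sigma_h(t)=t-t_k$. Thus (2.2) holds and this control is optimal. Its errors are

$$
\|u_h^*-u^*\|_1=\operatorname{meas}\{u_h^*\ne u^*\}=h,
$$

$$
\|x_h^*-x^*\|_\infty=\|\lambda_h-\lambda\|_\infty=\max|\sigma_h-\sigma|=|s_h-1|=\tfrac h2 .
$$

Hence none of the orders in Theorems 3.1 and 4.1 can be improved.

## References

[1] W. Alt, R. Baier, M. Gerdts, F. Lempio, Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions, *Numer. Algebra Control Optim.* 2 (2012), 547–570.

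[2] W. Alt, R. Baier, F. Lempio, M. Gerdts, Approximations of linear control problems with bang-bang solutions, *Optimization* 62 (2013), 9–32.

[3] W. Alt, U. Felgenhauer, M. Seydenschwanz, Euler discretization for a class of nonlinear optimal control problems with control appearing linearly, *Comput. Optim. Appl.* 69 (2018), 825–856.

[4] W. Alt, C. Schneider, M. Seydenschwanz, Regularization and implicit Euler discretization of linear-quadratic optimal control problems with bang-bang solutions, *Appl. Math. Comput.* 287/288 (2016), 104–124.

[5] K. Deckelnick, M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, *Comput. Optim. Appl.* 51 (2012), 931–939.

[6] A. Domínguez Corella, V. M. Veliov, Hölder regularity in bang-bang type affine optimal control problems, arXiv:2511.14459.

[7] U. Felgenhauer, On stability of bang-bang type controls, *SIAM J. Control Optim.* 41 (2003), 1843–1867.

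[8] J. L. Haunschmied, A. Pietrus, V. M. Veliov, The Euler method for linear control systems revisited, in: *Large-Scale Scientific Computing (LSSC 2013)*, Springer, 2014, 90–97.

[9] N. P. Osmolovskii, V. M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state, *ESAIM Control Optim. Calc. Var.* 26 (2020), Paper No. 47.

[10] J. Preininger, T. Scarinci, V. M. Veliov, Metric regularity properties in bang-bang type linear-quadratic optimal control problems, *Set-Valued Var. Anal.* 27 (2019), 381–404.

[11] M. Seydenschwanz, Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions, *Comput. Optim. Appl.* 61 (2015), 731–760.
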